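# Sharp Limits on the Strong Basin of Attraction for Unmixing Clustered Gaussian Kernels With the Variable Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the widths of $p$ Gaussian point spread functions (PSFs) by variable projection, from spikes at known locations, is analyzed as the minimal separation $\Delta$ tends to zero. The widths are fixed and pairwise distinct. The modalities have comparable amplitudes and fixed spike counts, the largest being $m\ge3$, and the sample size exceeds a threshold independent of $\Delta$. The worst case over all supports and real amplitudes is determined up to constant factors. Without noise, the strong basin of attraction has radius $\Delta^{2m-2}$ for one modality and $\Delta^{5m-7}$ for several, the curvature is $\Delta^{6m-10}$, and the nearest spurious minimizer lies at distance $\Delta^{2m-2}$. The smallest noise that destroys convexity at the ground truth has size $\Delta^{5m-7}$. These orders are attained by spikes placed at the rescaled zeros of the Jacobi polynomial $P_m^{(-5/3,-5/3)}$. For non-negative amplitudes and $m\ge4$, the exponents $2m-2$, $5m-7$ and $6m-10$ become $m+2$, $3m$ and $4m-4$.

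**Index Terms:** PSF unmixing; variable projection method; basin of attraction; super-resolution; lacunary interpolation

## 1. Introduction

In PSF unmixing, several groups of spikes, called modalities, are each blurred by their own kernel, and only the sum is observed. In spectroscopy the spike locations are tabulated, while the line widths and intensities must be fitted. Lines of one species may be much closer to each other than their width.

Michelena, Ferreira Da Costa and Picheral bound from below the radius of the strong basin of attraction for joint least squares [1] and, in [2], for the *variable projection method* (VarPro) of Golub and Pereyra [4]. Their bounds require the total coherence to be smaller than the energy of an atom, which fails at small separation. Their later work [3] certifies radii through the smallest eigenvalue of the Hessian and spectral constants of the dictionary. It also reports numerically that the basin collapses as the separation vanishes. These results are one-sided and do not determine the rate of the collapse.

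Related work treats unknown locations. With a known PSF, basins of attraction are bounded from both sides in [5], and a basin of convexity for VarPro is obtained in [6]. Batenkov, Goldman and Yomdin [7] show that a cluster of $m$ spikes amplifies noise by $\Delta^{-(2m-2)}$ on the locations and by $\Delta^{-(2m-1)}$ on the amplitudes, and equispaced clusters attain these orders. The role of separation in Gaussian mixtures is studied in [8].

We determine how far the guarantee of [2] can be extended to small separations for the Gaussian kernel, which is the case $u=2$ of the $u$-Laplace family used there. For fixed distinct widths, fixed spike counts and comparable amplitudes, Theorem 1 gives guarantees on every support, together with examples matching each of them. The worst supports are unusual. For one modality with $m\ge4$ real amplitudes, equispaced clusters are far from the worst, and exactly one cluster shape attains the smallest order of curvature (Proposition 2).

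The proof relates the curvature to formulas that link the values and second derivatives of a polynomial. Such formulas belong to the $(0,2)$ interpolation theory of Surányi and Turán [10] and to the theory of multistep methods, where Numerov's rule is the standard example [12]. We also use divided-difference bases for clusters, as in [9], and Stieltjes' passage from equilibrium conditions to a differential equation [11, §6.7–6.8].

Section 2 sets up the model and Section 3 states the results. Theorem 1 is proved in Section 4. Section 5 gives examples and proves Proposition 2, and Section 6 concludes.

## 2. Problem Formulation

**Signal and measurement model.** Let $g(\theta,t)=\exp(-t^2/\theta^2)$. Let $u_1,\dots,u_N$ be the uniform grid of $I=[-T/2,T/2]$, and write $\mathbf g(\theta,t)=[g(\theta,u_s-t)]_{s=1}^N$. The observation is
$$
\mathbf x=\sum_{i=1}^p\mathbf x_i^\star+\mathbf w,\qquad \mathbf x_i^\star=\sum_{\ell=1}^{M_i}\eta_{i,\ell}\,\mathbf g(\theta_i^\star,t_{i,\ell}).
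$$
The locations $t_{i,\ell}\in I$ are known. The widths $\theta_i^\star>0$ and the amplitudes $\eta_{i,\ell}$ are unknown. We set $M=\sum_iM_i$ and label the modalities so that $m:=M_1=\max_iM_i$. Vectors of $\mathbb R^N$ carry the norm $\|\mathbf v\|^2=N^{-1}\sum_sv_s^2$ and the associated inner product.

**The variable projection method.** Let $\mathbf G(\boldsymbol\theta)$ have columns $\mathbf g(\theta_i,t_{i,\ell})$, and let $\mathbf P(\boldsymbol\theta)$ project onto the orthogonal complement of its range. The loss of [2] is
$$
\mathcal L(\boldsymbol\theta)=\tfrac12\|\mathbf r(\boldsymbol\theta)\|^2,\qquad \mathbf r(\boldsymbol\theta)=\mathbf P(\boldsymbol\theta)\mathbf x .
$$
The ball $\mathcal B(\varepsilon)=\{\boldsymbol\theta:\|\boldsymbol\theta-\boldsymbol\theta^\star\|_\infty\le\varepsilon\}$ is a *strong basin of attraction* if $\mathcal L$ is strongly convex on it.

## 3. Convergence Limits of the VarPro Estimator

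### 3.1. Preliminaries

**Admissible instances.** A choice of locations and amplitudes is *$\Delta$-admissible* if any two locations are at least $\Delta$ apart and $\max_\ell|\eta_{i,\ell}|\in[\frac12,2]$ for every $i$. The support may have any number of clusters, at any number of scales.

**Constants.** The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\boldsymbol\theta^\star$, $T$ and the $M_i$. We always take $\Delta\le1$.

### 3.2. Worst-Case Radius of Convergence

**Theorem 1 (Sharp worst-case geometry).** *Let the entries of $\boldsymbol\theta^\star$ be pairwise distinct. Consider one of the following two classes:*

- *real amplitudes and $m\ge3$, with $\alpha=3m-5$ and $\beta=2m-2$;*
- *non-negative amplitudes and $m\ge4$, with $\alpha=2m-2$ and $\beta=m+2$.*

*Set $\gamma=\beta$ if $p=1$, and $\gamma=\alpha+\beta$ if $p\ge2$. There are $c,C,\Delta_0>0$ and $N_0$, depending only on $\boldsymbol\theta^\star$, $T$ and the $M_i$, such that the following holds for $N\ge N_0$ and $0<\Delta\le\Delta_0$.*

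*Every $\Delta$-admissible instance of the class satisfies:*

- **(G1)** *If $\|\mathbf w\|\le c\Delta^{\alpha+\beta}$, then $\nabla^2\mathcal L\succeq c\Delta^{2\alpha}\mathbf I$ on $\mathcal B(c\Delta^\gamma)$.*
- **(G2)** *If $\mathbf w=0$, then $\boldsymbol\theta^\star$ is the only critical point in $\mathcal B(c\Delta^\beta)$.*

*Each of the following occurs for some $\Delta$-admissible instance of the class:*

- **(L1)** *With $\mathbf w=0$, $\lambda_{\min}(\nabla^2\mathcal L(\boldsymbol\theta^\star))\le C\Delta^{2\alpha}$.*
- **(L2)** *For some $\|\mathbf w\|\le C\Delta^{\alpha+\beta}$, the matrix $\nabla^2\mathcal L(\boldsymbol\theta^\star)$ has a negative eigenvalue.*
- **(L3)** *With $\mathbf w=0$, $\mathcal L$ is not convex on $\mathcal B(C\Delta^\gamma)$.*
- **(L4)** *With $\mathbf w=0$, $\mathcal L$ has a strict local minimizer with positive loss in $\mathcal B(C\Delta^\beta)$.*

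The worst-case orders are collected below.

| Quantity | Real, $m\ge3$ | Non-negative, $m\ge4$ |
|---|---|---|
| Curvature at $\boldsymbol\theta^\star$ | $\Delta^{6m-10}$ | $\Delta^{4m-4}$ |
| Basin radius, $p=1$ | $\Delta^{2m-2}$ | $\Delta^{m+2}$ |
| Basin radius, $p\ge2$ | $\Delta^{5m-7}$ | $\Delta^{3m}$ |
| Tolerated noise | $\Delta^{5m-7}$ | $\Delta^{3m}$ |
| Distance to a spurious minimizer | $\Delta^{2m-2}$ | $\Delta^{m+2}$ |

A second modality shrinks the basin even if it has a single spike, because an error on its width acts as noise on the cluster. Under white Gaussian noise of variance $\sigma^2$, the Fisher information on $\boldsymbol\theta$ with unknown amplitudes is $N/\sigma^2$ times the noiseless Hessian at $\boldsymbol\theta^\star$. The worst-case Cramér–Rao bound is therefore of order $\sigma^2/(N\Delta^{2\alpha})$.

**Proposition 2 (The worst cluster shape).** *Let $p=1$, $m\ge3$ and $N\ge N_0$. Fix $z_1<\dots<z_m$ and take the support $\{\Delta z_j\}$. There is an integer $d\ge2$, depending only on the $z_j$, such that for $\mathbf w=0$ and $\Delta\to0$,*
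$$
\min_{\|\boldsymbol\eta\|_\infty=1}\|\mathbf G(\theta^\star)\boldsymbol\eta\|\asymp\Delta^{m-1},\qquad \min_{\|\boldsymbol\eta\|_\infty=1}\mathcal L''(\theta^\star)\asymp\Delta^{6m-6-2d},
$$
*where the minima are over real amplitudes and the constants may depend on the $z_j$. One has $d=2$ if and only if the $z_j$ are an affine image of the zeros of $P_m^{(-5/3,-5/3)}$. Equispaced points have $d\ge m-1$.*

Thus the separation fixes the order of the smallest singular value of such a dictionary, but not the order of the curvature.

## 4. Proof of Theorem 1

### 4.1. Reduction to polynomials

Set $\boldsymbol\phi_i(\theta,t)=(\theta_i^\star/\theta)\,\mathbf g(\theta,t)$. In the variable $s=(\theta^2-\theta_i^{\star2})/4$, it solves the heat equation $\partial_s\boldsymbol\phi_i=\partial_t^2\boldsymbol\phi_i$. Square brackets denote divided differences in $t$. A scalar or vector function on $I$ is called *bounded smooth* if its derivatives of each fixed order, including order zero, are $O(1)$.

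**Lemma 3.** *There are $\delta>0$ and $N_0$ such that, for $N\ge N_0$, $\boldsymbol\theta\in\mathcal B(\delta)$ and any points $z_{i,k}\in I$, repeated or not, the $3M$ vectors*
$$
\boldsymbol\phi_i(\theta_i,\cdot)[z_{i,1},\dots,z_{i,k}],\qquad 1\le i\le p,\quad 1\le k\le3M_i,
$$
*have a Gram matrix whose eigenvalues are $\asymp1$.*

*Proof.* Choose $\delta$ so that the $\theta_i$ stay positive and distinct. As functions of the sampling variable $u$, the divided differences span the same space as the $3M$ functions $u^j\exp((2zu-u^2)/\theta_i^2)$, where $z$ runs over the distinct $z_{i,k}$ and $j$ is less than the multiplicity of $z$. These entire functions have distinct growth rates as $u\to+\infty$, so they are independent on $I$.

The Gram matrix of the divided differences in $L^2(I,du/T)$ is thus positive definite. It depends continuously on parameters in a compact set, and its Riemann sums converge uniformly. ∎

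Let $\boldsymbol\Pi_i(\theta_i)$ project onto the orthogonal complement of the atoms of modality $i$. These atoms have the same span as their first $M_i$ divided differences. By Lemma 3, the derivatives of $\boldsymbol\Pi_i$ and $\mathbf P$ of each fixed order are $O(1)$ on $\mathcal B(\delta)$, uniformly in the support. Define
$$
\boldsymbol\rho_i(\theta_i)=\boldsymbol\Pi_i(\theta_i)\mathbf x_i^\star,\qquad a_i=\|\boldsymbol\rho_i'(\theta_i^\star)\|.
$$
Then $\boldsymbol\rho_i(\theta_i^\star)=0$, the derivatives of $\boldsymbol\rho_i$ are $O(1)$, and
$$
\mathbf r=\mathbf P\mathbf y,\qquad \mathbf y(\boldsymbol\theta):=\sum_i\boldsymbol\rho_i(\theta_i)+\mathbf w. \tag{1}
$$

Consider one modality and drop the index $i$. Let its locations be $t_1<\dots<t_n$, and set
$$
q(t)=\prod_j(t-t_j),\qquad F_k(f)=\sum_j\eta_j\,(qf)^{(2k)}(t_j)\quad(k=1,2).
$$
Let $A$ be the unique polynomial of degree less than $2n$ such that, for all $j$,
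$$
A(t_j)=\eta_j\,q'(t_j)^3,\qquad A'(t_j)=3A(t_j)\sum_{k\ne j}\frac1{t_j-t_k}. \tag{2}
$$
The second condition says that $q$ divides $3Aq''-2A'q'$. We write $\|A\|$ for the largest modulus of a coefficient of $A$.

With $q_j=q/(t-t_j)$, (2) states that $A/q_j^3$ has value $\eta_j$ and derivative zero at $t_j$. For a polynomial $f$, the residue of $Af/q^2$ at $t_j$ is therefore $\eta_j(q_jf)'(t_j)=\frac12\eta_j(qf)''(t_j)$. Summing residues gives the expansion at infinity
$$
\frac{2A(t)}{q(t)^2}=\sum_{k\ge0}F_1(t^k)\,t^{-k-1}. \tag{3}
$$

**Lemma 4.** *One has $a\asymp\|A\|$, and $F_1(f)=O(a)$ for bounded smooth $f$. The function $\boldsymbol\psi(t)=\boldsymbol\Pi(\theta^\star)\boldsymbol\phi(\theta^\star,\cdot)[t_1,\dots,t_n,t]$ is bounded smooth, and*
$$
\boldsymbol\rho'(\theta^\star)=-\tfrac{\theta^\star}2F_1(\boldsymbol\psi),\qquad \boldsymbol\rho''(\theta^\star)=\big(\tfrac{\theta^\star}2\big)^2F_2(\boldsymbol\psi)+O(a). \tag{4}
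$$

*Proof.* Index $\boldsymbol\phi$, $\boldsymbol\Pi$ and $\boldsymbol\psi$ by $s$ when $\theta^\star$ is replaced by $\theta$. Both $\boldsymbol\psi_s$ and $\partial_s\boldsymbol\psi_s$ are bounded smooth, since divided differences are averages of derivatives. Newton's interpolation formula gives $\boldsymbol\Pi_s\boldsymbol\phi_s=q\boldsymbol\psi_s$. The heat equation gives
$$
\boldsymbol\phi_0=\boldsymbol\phi_s-s\,\partial_t^2\boldsymbol\phi_s+\tfrac{s^2}2\partial_t^4\boldsymbol\phi_s+O(|s|^3).
$$
Applying $\boldsymbol\Pi_s$ and summing over the spikes yields
$$
\boldsymbol\rho=-sF_1(\boldsymbol\psi_s)+\tfrac{s^2}2F_2(\boldsymbol\psi_s)+O(|s|^3). \tag{5}
$$
This proves the first formula in (4).

The value $F_1(f)$ depends only on the $f(t_j)$ and $f'(t_j)$. Let $z_1,\dots,z_{2n}$ list each node twice, and put $\omega_k=\prod_{l<k}(t-z_l)$. Replacing $f$ by its Hermite interpolant gives
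$$
F_1(f)=\sum_{k=1}^{2n}F_1(\omega_k)\,f[z_1,\dots,z_k]. \tag{6}
$$
The vectors $\boldsymbol\psi[z_1,\dots,z_k]$ are uniformly independent by Lemma 3. Hence
$$
a\asymp\max_k|F_1(\omega_k)|\asymp\max_{k<2n}|F_1(t^k)|\asymp\|A\|.
$$
The last two steps are unitriangular changes of coordinates with bounded entries, the second being given by (3) up to the factor 2. Now (6) shows that $F_1(f)=O(a)$. Applying this to $\partial_s\boldsymbol\psi_s$ in (5) gives the second formula in (4). ∎

By (6), $\boldsymbol\rho_i'(\theta_i^\star)$ lies in the span of the $i$-th family of Lemma 3, with each node taken three times. It is also orthogonal to the atoms of modality $i$. Lemma 3 therefore gives, for $\mathbf v\in\mathbb R^p$,
$$
\Big\|\mathbf P(\boldsymbol\theta^\star)\sum_iv_i\boldsymbol\rho_i'(\theta_i^\star)\Big\|\asymp|\mathbf v|_a:=\sum_ia_i|v_i|. \tag{7}
$$

### 4.2. The Jacobi support

For $n\ge3$ and real $b,D$, define
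$$
\mathcal D_{b,D}f=3\big((t-b)^2-D\big)f''-4(t-b)f'-n(3n-7)f .
$$
This operator maps $(t-b)^k$ to
$$
(k-n)(3k+3n-7)(t-b)^k-3Dk(k-1)(t-b)^{k-2}.
$$
It is therefore invertible on polynomials of degree less than $n$. It annihilates exactly one monic polynomial of degree $n$, which has the parity of $n$ about $b$:
$$
Q_{b,D}=(t-b)^n-\frac{3n(n-1)}{12n-26}\,D\,(t-b)^{n-2}+\cdots. \tag{8}
$$
The polynomial $Q=Q_{0,1}$ is the monic version of $P_n^{(-5/3,-5/3)}$. For $D>0$, one has $Q_{b,D}(t)=D^{n/2}Q((t-b)/\sqrt D)$.

**Lemma 5.** *The polynomial $Q$ has $n$ simple real zeros $z_1<\dots<z_n$. With these nodes and the amplitudes $\zeta_j=(1-z_j^2)/Q'(z_j)^3$,*
$$
F_1(t^k)=0\ \ (k<2n-3),\qquad F_1(t^{2n-3})=-2,\qquad F_2(1)=0,\qquad F_2(t)<0.
$$

*Proof.* Put $A=1-t^2$ and $\lambda=n(n-\frac73)>0$. The equation for $Q$ and its first two derivatives read
$$
\begin{aligned}
AQ''&=-\tfrac43tQ'-\lambda Q,\\
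AQ'''&=\tfrac23tQ''-(\lambda+\tfrac43)Q',\\
AQ^{(4)}&=\tfrac83tQ'''-(\lambda+\tfrac23)Q''.
\end{aligned} \tag{9}
$$
The second line identifies $Q'$ as a multiple of the classical Jacobi polynomial $P_{n-1}^{(-2/3,-2/3)}$, which has $n-1$ simple zeros in $(-1,1)$ [11, §3.3 and §4.2]. At these points the first line gives $QQ''<0$. So local maxima of $Q$ are positive and local minima are negative. Hence $Q$ has $n$ simple real zeros, with $z_2,\dots,z_{n-1}\in(-1,1)$. Since $\lambda Q(1)=-\frac43Q'(1)<0$, we have $z_n=-z_1>1$.

By the first line of (9), $A=1-t^2$ satisfies (2). The claims on $F_1$ follow from (3). The function $AQ^{(4)}/(Q')^3$ is odd, so $F_2(1)=0$. Finally,
$$
F_2(t)=\sum_j\frac{A}{(Q')^2}\cdot\frac{tQ^{(4)}+4Q'''}{Q'}\bigg|_{t=z_j}.
$$
At an inner zero, $A>0$, and (9) gives successively
$$
\frac{tQ''}{Q'}=-\frac{4t^2}{3A},\qquad \frac{Q'''}{Q'}\le-\frac{\lambda+4/3}{A}<0,\qquad \frac{tQ^{(4)}}{Q'}\le-\frac{4(\lambda+2)t^2}{3A^2}\le0 .
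$$
The corresponding term is negative. At the largest zero, $Q'$ and $Q'''$ are positive, $Q^{(4)}\ge0$ and $A<0$, so that term is negative too. The term at $z_1$ equals it by symmetry. ∎

### 4.3. Bounds for arbitrary supports

**Lemma 6.** *For every $\Delta$-admissible instance of either class and every $i$,*
$$
a_i\gtrsim\Delta^\alpha,\qquad \|\boldsymbol\rho_i''(\theta_i^\star)\|\lesssim a_i\Delta^{-\beta}.
$$

*Proof.* Drop the index and let $n=M_i\le m$. By (4), it suffices to bound $a$ from below and $F_2(f)$ from above for bounded smooth $f$. Separation gives $|q'(t_j)|\ge\Delta^{n-1}$ and
$$
|q^{(k)}(t_j)|\lesssim|q'(t_j)|\,\Delta^{1-k}\qquad(1\le k\le4). \tag{10}
$$
Write $X=\sum_j|\eta_jq'(t_j)|$, so that $F_2(f)=O(X\Delta^{-3})$.

*Non-negative amplitudes.* By Lemma 4,
$$
a\gtrsim F_1(q)=2\sum_j\eta_jq'(t_j)^2\ge2\Delta^{n-1}X\gtrsim\Delta^{2n-2}.
$$
Consequently $F_2(f)=O(a\Delta^{-n-2})$, as required.

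*Real amplitudes, $n\le2$.* By (2), $a\asymp\|A\|\gtrsim\Delta^3$. This suffices because $\boldsymbol\rho''=O(1)$ and $\alpha,\beta\ge4$.

*Real amplitudes, $n\ge3$: the bound on $a$.* Let $H=[t_1,t_n]$ have length $h$, and let $\|\cdot\|_H$ be the supremum norm on $H$. Let $h_j$ be the second largest of the distances $|t_j-t_k|$, $k\ne j$. Then
$$
|q'(t_j)|\ge\tfrac12h\,h_j\,\Delta^{n-3}. \tag{11}
$$

Put $S=\|A'\|_H$. At an endpoint of $H$, all terms of the sum in (2) have the same sign. Hence
$$
|A(t_1)|\le\tfrac13S(t_2-t_1),\qquad|A(t_n)|\le\tfrac13S(t_n-t_{n-1}).
$$
These two gaps add up to at most $h$. By the mean value theorem, $|A'|\le S/3$ somewhere in $H$, and so $S\le\frac32h\|A''\|_H$.

For each $j$, the endpoint nearest to $t_j$ is within $h_j$ of $t_j$, and the gap at that endpoint is at most $h_j$. Therefore
$$
|A(t_j)|\le\tfrac43h_jS\le2h\,h_j\|A''\|_H. \tag{12}
$$
Combining (2), (11) and (12) with $h,h_j\ge\Delta$ gives
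$$
\max_j|\eta_j|\lesssim\frac{\|A''\|_H}{\Delta^{3n-5}},\qquad X\lesssim\frac{\|A''\|_H}{h\,\Delta^{2n-5}}. \tag{13}
$$
Since $\|A''\|_H\lesssim a$, we obtain $a\gtrsim\Delta^{3n-5}$.

*Real amplitudes, $n\ge3$: the bound on $F_2$.* Leibniz's rule, (10) and (13) give
$$
F_2(f)=f(t_1)F_2(1)+O(Xh\Delta^{-3})=f(t_1)F_2(1)+O(a\Delta^{2-2n}).
$$
Since $\|A'''\|_H\lesssim a$, it remains to prove
$$
|F_2(1)|\lesssim\|A'''\|_H\,\Delta^{2-2n}. \tag{14}
$$
Set $\epsilon=h\|A'''\|_H/\|A''\|_H$, where the denominator is non-zero by (13). If $\epsilon$ exceeds a fixed positive constant, (14) follows from $F_2(1)=O(X\Delta^{-3})$ and (13). We show that otherwise the support is close to a Jacobi support, where $F_2(1)$ cancels.

Map $H$ affinely onto $[0,1]$ and normalize $A$ so that $\|A''\|_{[0,1]}=1$. Then $\|A'''\|_{[0,1]}=\epsilon$, and the bounds above give $A(0),A'(0)=O(1)$. The original value of $F_2(1)$ equals the original $h^{1-2n}\|A''\|_H$ times the normalized sum
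$$
\Lambda=\sum_j\frac{A(t_j)\,q^{(4)}(t_j)}{q'(t_j)^3}.
$$
It thus suffices to prove $\Lambda=O(\epsilon)$ for small $\epsilon$.

Write the quadratic Taylor polynomial of $A$ at $0$ as $A_2=\kappa((t-b)^2-D)$. Then $|\kappa|\asymp1$, the numbers $b,D$ are $O(1)$, and $\|A-A_2\|=O(\epsilon)$. The remainder of $3Aq''-2A'q'$ modulo $q$ is zero. The remainder of $3A_2q''-2A_2'q'$ is $\kappa\mathcal D_{b,D}q$. Division by $q$ is a bounded operation, since $q$ is monic with bounded coefficients. Hence $\|\mathcal D_{b,D}q\|=O(\epsilon)$, and inverting $\mathcal D_{b,D}$ in degrees less than $n$ gives
$$
\|q-Q_{b,D}\|=O(\epsilon).
$$
The nodes include $0$ and $1$. Comparing coefficients with (8) yields
$$
\tfrac12\le\sum_j(t_j-b)^2=\frac{3n(n-1)}{6n-13}D+O(\epsilon).
$$
So $D\asymp1$ for small $\epsilon$. By Lemma 5, the zeros of $Q_{b,D}$ are real and have gaps $\gtrsim1$. The $t_j$ therefore lie within $O(\epsilon)$ of them. It follows that $\Lambda$ differs by $O(\epsilon)$ from the same sum for $(A_2,Q_{b,D})$, which vanishes by parity. This proves (14). ∎

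### 4.4. Proof of the guarantees

Let $\boldsymbol\theta\in\mathcal B(c\Delta^\beta)$ with $c$ small. Implied constants in this subsection do not depend on $c$. In both classes $\alpha\le2\beta$, so $\Delta^\beta\lesssim a_i\Delta^{-\beta}$. Since $\boldsymbol\rho_i'''=O(1)$, Lemma 6 gives
$$
\|\boldsymbol\rho_i''(\theta_i)\|\lesssim a_i\Delta^{-\beta},\qquad \boldsymbol\rho_i'(\theta_i)=\boldsymbol\rho_i'(\theta_i^\star)+O(ca_i). \tag{15}
$$
Also $\mathbf P(\boldsymbol\theta)=\mathbf P(\boldsymbol\theta^\star)+O(c)$. Writing $\partial_{\mathbf v}$ for the derivative along $\mathbf v$, we deduce from (1) and (7) that
$$
\begin{aligned}
&\|\mathbf P\,\partial_{\mathbf v}\mathbf y\|\asymp|\mathbf v|_a,\qquad \partial_{\mathbf v}\mathbf r=\mathbf P\,\partial_{\mathbf v}\mathbf y+O(\|\mathbf y\|\|\mathbf v\|_\infty),\\
&\|\partial_{\mathbf v}^2\mathbf r\|\lesssim\Delta^{-\beta}\|\mathbf v\|_\infty|\mathbf v|_a+\|\mathbf y\|\|\mathbf v\|_\infty^2 .
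\end{aligned} \tag{16}
$$

**(G1).** By (15), $\|\mathbf y\|\lesssim|\boldsymbol\theta-\boldsymbol\theta^\star|_a+\|\mathbf w\|$. Since $\Delta^\alpha\lesssim a_i\lesssim1$, the hypotheses give $\|\mathbf y\|\lesssim c\Delta^\beta\min_ia_i$, both for $p=1$ and for $p\ge2$. Thus $\|\mathbf y\|\|\mathbf v\|_\infty\lesssim c\Delta^\beta|\mathbf v|_a$. By (16), $\|\partial_{\mathbf v}\mathbf r\|\gtrsim|\mathbf v|_a$ and $\|\mathbf r\|\|\partial_{\mathbf v}^2\mathbf r\|\lesssim c|\mathbf v|_a^2$. For small $c$,
$$
\partial_{\mathbf v}^2\mathcal L=\|\partial_{\mathbf v}\mathbf r\|^2+\langle\mathbf r,\partial_{\mathbf v}^2\mathbf r\rangle\gtrsim|\mathbf v|_a^2\gtrsim\Delta^{2\alpha}\|\mathbf v\|_2^2 .
$$

**(G2).** Let $\mathbf w=0$ and $\mathbf v=\boldsymbol\theta-\boldsymbol\theta^\star\ne0$. By (15), $\mathbf y=\partial_{\mathbf v}\mathbf y+O(c|\mathbf v|_a)$. Both $\mathbf r$ and $\partial_{\mathbf v}\mathbf r$ then equal $\mathbf P\,\partial_{\mathbf v}\mathbf y+O(c|\mathbf v|_a)$. By (16), $\partial_{\mathbf v}\mathcal L=\langle\mathbf r,\partial_{\mathbf v}\mathbf r\rangle>0$.

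### 4.5. Extremal patterns

Set $(k_1,k_2)=(2m-3,1)$ for the real class and $(k_1,k_2)=(m,0)$ for the non-negative class. In both cases
$$
\alpha=m-2+k_1,\qquad\alpha-\beta=m-4+k_2,\qquad 2k_2<k_1<2m. \tag{17}
$$
A linear functional has *order $k$* if it vanishes on polynomials of degree less than $k$ and not on $t^k$.

**Lemma 7.** *There are distinct real nodes $z_1,\dots,z_m$ and vectors $\boldsymbol\zeta,\tilde{\boldsymbol\zeta}\in\mathbb R^m$ with the following properties. With amplitudes $\boldsymbol\zeta$, the functionals $F_1$ and $F_2$ have orders $k_1$ and $k_2$. With amplitudes $\tilde{\boldsymbol\zeta}$, the functional $F_1$ has order $k_2$. For the non-negative class, all $\zeta_j$ are positive.*

*Proof.* For the real class, use Lemma 5. Take $\tilde\zeta_j=1/Q'(z_j)$ at the two extreme nodes and $\tilde\zeta_j=0$ elsewhere. For these amplitudes, $F_1(1)=0$ by parity, and $F_1(t)=4+2z_mQ''(z_m)/Q'(z_m)>0$.

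For the non-negative class, let $\tilde{\boldsymbol\zeta}$ be the indicator of the largest node, where $q''>0$. We construct the nodes and $\boldsymbol\zeta$ by induction. Call a rule
$$
\nu(f)=\sum_{j=1}^n\big(\zeta_jf''(z_j)+c_jf(z_j)\big)
$$
*regular* if its nodes are distinct, all $\zeta_j>0$, and the map $(\mathbf z,\boldsymbol\zeta,\mathbf c)\mapsto(\nu(t^k))_{k<2n}$ vanishes there with surjective differential. For a regular rule,
$$
\nu(t^{2n})=\nu(q^2)=2\sum_j\zeta_jq'(z_j)^2>0,
$$
so $F_1(f)=\nu(qf)$ has order $n$.

Numerov's rule has $\mathbf z=(-1,0,1)$, $\boldsymbol\zeta=(1,10,1)$ and $\mathbf c=(-12,24,-12)$, and it annihilates polynomials of degree at most five. Suppose such a polynomial $f$ is annihilated by all partial derivatives of the rule. Then $f=f''=0$ at the nodes, so $f$ is a multiple of $f_0=3t^5-10t^3+7t$. The derivative in $z_3$ takes the value $f_0'''(1)-12f_0'(1)=216$ on $f_0$. Hence $f=0$, and the rule is regular.

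Given a regular rule with $n$ nodes, add the term
$$
\mu\,\epsilon^{2n-2}f''(1/\epsilon)+\mu'\epsilon^{2n}f(1/\epsilon).
$$
The enlarged rule annihilates degrees less than $2n+2$ exactly when
$$
\begin{aligned}
\nu(t^k)+\epsilon^{2n-k}\big(k(k-1)\mu+\mu'\big)&=0\qquad(0\le k\le2n),\\
\epsilon\,\nu(t^{2n+1})+2n(2n+1)\mu+\mu'&=0 .
\end{aligned}
$$
At $\epsilon=0$, the given rule solves this system with $\mu=\nu(t^{2n})/(4n)>0$ and $\mu'=-2n(2n+1)\mu$. The differential in $(\mathbf z,\boldsymbol\zeta,\mathbf c,\mu,\mu')$ is block triangular and surjective. The implicit function theorem gives nearby solutions for small $\epsilon>0$, and these are regular rules with $n+1$ nodes.

It remains to ensure $F_2(1)\ne0$. With four nodes, $F_2(1)=24\sum_j\zeta_j>0$. In each later step, the slightly perturbed node polynomial is multiplied by $t-1/\epsilon$, and the new node contributes $O(\epsilon^{n+1})$ to $F_2(1)$. The new value is therefore $-\epsilon^{-1}(F_2(1)+o(1))$, which is non-zero for small $\epsilon$. ∎

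### 4.6. Proof of the limits

Rescale the pattern of Lemma 7 so that its smallest gap is $1$ and $\|\boldsymbol\zeta\|_\infty=1$. For a constant $K\ge0$, give the first modality
$$
t_{1,j}=\Delta z_j,\qquad\eta_{1,j}=\zeta_j+K\Delta^{k_1-k_2}\tilde\zeta_j. \tag{18}
$$
Place all other spikes at fixed, distinct, non-zero points of $I$. Give them fixed positive amplitudes, with maximum $1$ in each modality. For small $\Delta$, this instance is $\Delta$-admissible and belongs to the class considered. Below, $o(1)$ refers to $\Delta\to0$ with all constants fixed, uniformly in $N\ge N_0$.

Let $\mathbf P_0$ project onto the orthogonal complement of the vectors $\partial_t^k\boldsymbol\phi_1(\theta_1^\star,0)$, $k<m$, and of the true atoms of the other modalities. By Lemma 3, $\mathbf P(\boldsymbol\theta)=\mathbf P_0+O(\Delta)$ on $\mathcal B(\Delta)$. Define
$$
\mathbf e_k=\mathbf P_0\frac{\partial_t^{m+k}\boldsymbol\phi_1(\theta_1^\star,0)}{(m+k)!},\qquad \mathbf d_i=\mathbf P_0\boldsymbol\rho_i'(\theta_i^\star)\quad(i\ge2).
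$$
Since $a_i\asymp1$ for $i\ge2$, Lemma 3 shows that the Gram matrix of $\mathbf e_{k_1},\mathbf e_{k_2},\mathbf d_2,\dots,\mathbf d_p$ has eigenvalues $\asymp1$.

The functional $F_k$ of the cluster, applied to $f$, is $\Delta^{m-2k}$ times the functional on the nodes $z_j$ applied to $f(\Delta\,\cdot)$. Also $\mathbf P_0\boldsymbol\psi^{(k)}(0)/k!=\mathbf e_k+O(\Delta)$. Expanding $\boldsymbol\psi$ at $0$ in (4) and using (17), we obtain on $\mathcal B(\Delta)$
$$
\begin{aligned}
\mathbf P\boldsymbol\rho_1'(\theta_1^\star)&=\Delta^\alpha\big(b_1\mathbf e_{k_1}+Kb_3\mathbf e_{k_2}+o(1)\big),\\
\mathbf P\boldsymbol\rho_1''(\theta_1^\star)&=\Delta^{\alpha-\beta}\big(b_2\mathbf e_{k_2}+o(1)\big).
\end{aligned} \tag{19}
$$
Here $b_1,b_2,b_3$ are non-zero constants independent of $K$. The contribution of $\tilde{\boldsymbol\zeta}$ to the second line is negligible because $k_1-k_2>k_2$. The same expansion shows that the vectors $\boldsymbol\rho_1'(\theta_1^\star)$ and $\boldsymbol\rho_1''(\theta_1^\star)$ themselves have orders $\Delta^\alpha$ and $\Delta^{\alpha-\beta}$.

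**Lemma 8.** *If $p\ge2$, the second modality and $N_0$ can be chosen so that $|\langle\mathbf d_2,\mathbf e_{k_2}\rangle|\gtrsim1$.*

*Proof.* By convergence of Riemann sums, it suffices to find a non-zero inner product in $L^2(I)$. Fix all locations except $t=t_{2,1}$, and let $\varphi_t$ be the atom of that spike. Let $V$ be the span of the remaining functions that define $\mathbf P_0$, and let $R$ project onto $V^\perp$. The function $f=R\,\partial_t^{m+k_2}\phi_1(\theta_1^\star,0)$ is non-zero and extends to an entire function.

Up to a non-zero factor, the contribution of the spike at $t$ to the inner product is
$$
W(t)=\langle f,\partial_t^2\varphi_t\rangle\|R\varphi_t\|^2-\langle f,\varphi_t\rangle\langle R\varphi_t,\partial_t^2\varphi_t\rangle .
$$
This function is real analytic on $\mathbb R$. We show that it is non-zero for large $t$.

Put $y=T/2-u$, $\lambda=(2t-T)/\theta_2^{\star2}$ and $E=\lambda y+y^2/\theta_2^{\star2}$. Then $\varphi_t$ is proportional to $e^{-E}$, and $\partial_t^2\varphi_t$ equals $4E\varphi_t/\theta_2^{\star2}$ plus a multiple of $\varphi_t$, which does not affect $W$. Write $f\sim\kappa y^k$ as $y\to0$, with $\kappa\ne0$. Integrating in $dy$ and substituting $y\mapsto y/\lambda$ gives, as $\lambda\to\infty$,
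$$
\langle f,e^{-E}\rangle\sim\frac{\kappa\,k!}{\lambda^{k+1}},\quad \langle f,Ee^{-E}\rangle\sim\frac{\kappa\,(k+1)!}{\lambda^{k+1}},\quad \|e^{-E}\|^2\sim\frac1{2\lambda},\quad \langle e^{-E},Ee^{-E}\rangle\sim\frac1{4\lambda}.
$$
Inserting $R$ changes the last two quantities by $O(\lambda^{-2})$, because $V$ has a finite basis of bounded functions. Hence $W(t)$ is a positive multiple of
$$
\kappa\,k!\,\lambda^{-k-2}\Big(\frac{k+1}2-\frac14+o_{\lambda\to\infty}(1)\Big),
$$
which is non-zero for large $\lambda$.

By analyticity, $W(t)\ne0$ for all but finitely many $t\in I$. Choose such a $t$, different from $0$ and from the other locations. Give this spike amplitude $1$, and give the other spikes of the modality sufficiently small positive amplitudes. ∎

**(L1).** Take $K=0$. By (19), $\partial_1^2\mathcal L(\boldsymbol\theta^\star)=\|\mathbf P\boldsymbol\rho_1'(\theta_1^\star)\|^2\lesssim\Delta^{2\alpha}$.

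**(L2), and (L3) for $p\ge2$.** Keep $K=0$. At any point with $\theta_1=\theta_1^\star$, differentiating (1) gives
$$
\partial_1^2\mathcal L=\langle\mathbf y,\mathbf P\boldsymbol\rho_1''(\theta_1^\star)\rangle+O(\Delta^{2\alpha}+\|\mathbf y\|^2). \tag{20}
$$
Let $J$ be a large constant.

- For (L2), take $\boldsymbol\theta=\boldsymbol\theta^\star$ and $\mathbf y=\mathbf w=\pm J\Delta^{\alpha+\beta}\mathbf e_{k_2}$.
- For (L3), take $\mathbf w=0$ and shift only $\theta_2$, by $\pm J\Delta^{\alpha+\beta}$. Then $\mathbf P_0\mathbf y=\pm J\Delta^{\alpha+\beta}(\mathbf d_2+o(1))$.

By (19) and Lemma 8, the sign can be chosen so that the first term of (20) is at most $-c'J\Delta^{2\alpha}$ for small $\Delta$, with $c'>0$ independent of $J$. Taking $J$ large and then $\Delta$ small gives $\partial_1^2\mathcal L<0$.

**(L4), and (L3) for $p=1$.** Take $K$ large and $\mathbf w=0$, and set
$$
\theta_1=\theta_1^\star+K\Delta^\beta\tau_1,\qquad\theta_i=\theta_i^\star+K^2\Delta^{\alpha+\beta}\tau_i\quad(i\ge2).
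$$
In both classes $2\beta>\alpha$, so the cubic Taylor remainder of $\boldsymbol\rho_1$, of order $\Delta^{3\beta}$, is $o(\Delta^{\alpha+\beta})$. By (1) and (19), in the $C^2$ norm on bounded sets of $\boldsymbol\tau$,
$$
\frac{\mathbf r}{K^2\Delta^{\alpha+\beta}}=\Big(b_3\tau_1+\frac{b_2}2\tau_1^2\Big)\mathbf e_{k_2}+\sum_{i\ge2}\tau_i\mathbf d_i+\frac{b_1\tau_1}K\mathbf e_{k_1}+o(1). \tag{21}
$$
The sum of the first two terms vanishes at $\boldsymbol\tau^\circ=(-2b_3/b_2,0,\dots,0)\ne0$, and its differential there is injective, uniformly in $N$. Its squared norm therefore has a non-degenerate minimizer at $\boldsymbol\tau^\circ$. Such a minimizer persists under $C^2$-small perturbations. For $K$ large and then $\Delta$ small, $\mathcal L$ thus has a strict local minimizer with $\boldsymbol\tau$ near $\boldsymbol\tau^\circ$, at distance $O(\Delta^\beta)$ from $\boldsymbol\theta^\star$.

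The vectors in (21) are uniformly independent, so the term in $\mathbf e_{k_1}$ keeps the norm of the right-hand side $\gtrsim1/K$ at this minimizer. Its loss is positive, which proves (L4). A convex function has no local minimizer that is not global, so (L3) follows for $p=1$. ∎

## 5. Examples

**Small clusters.** For $m=3$, the Jacobi support is equispaced and $\boldsymbol\zeta$ is proportional to Numerov's weights $(1,10,1)$. These have one sign, so the exponents $\alpha=\beta=4$ are also sharp for three non-negative spikes. For $m=4$,
$$
Q=t^4-\tfrac{18}{11}t^2+\tfrac{27}{55}.
$$
The nodes are approximately $\pm0.629$ and $\pm1.114$, and the amplitudes are approximately proportional to $(1,13.9,-13.9,-1)$. The curvature is of order $\Delta^{14}$, whereas four equispaced spikes with $\|\boldsymbol\eta\|_\infty=1$ always give at least order $\Delta^{12}$.

**Comparison of shapes: proof of Proposition 2.** Newton's formula and Lemma 3 give
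$$
\|\mathbf G(\theta^\star)\boldsymbol\eta\|\asymp\sum_{k<m}\Delta^k\Big|\sum_j\eta_jz_j^k\Big|,
$$
whose minimum over $\|\boldsymbol\eta\|_\infty=1$ is $\asymp\Delta^{m-1}$.

On the nodes $z_j$, (2) defines an injective linear map $\boldsymbol\eta\mapsto A=\sum_kA_kt^k$. Let $d$ be the least degree of a non-zero polynomial in its range. On the nodes $\Delta z_j$, the polynomial becomes $\Delta^{3m-3}A(t/\Delta)$. By Lemma 4,
$$
\sqrt{\mathcal L''(\theta^\star)}=a\asymp\sum_k|A_k|\,\Delta^{3m-3-k}.
$$
Since $\sum_{k\ge d}|A_k|$ is a norm on the range, $a\gtrsim\Delta^{3m-3-d}$. A polynomial of degree $d$ attains this order.

Inequality (12) forces $d\ge2$. If $d=2$, the proof of (14) applies with $\epsilon=0$ and gives $q=Q_{b,D}$ with $D>0$, after an affine change of variable. The converse follows from Lemma 5.

Finally, take the nodes $0,\dots,m-1$, and suppose that $\deg A\le m-2$. By (3), $F_1(t^k)=0$ for $k\le m$. Hence there are $c_j$ with $\sum_j\eta_jf''(j)=\sum_jc_jf(j)$ whenever $\deg f\le2m$. Equivalently,
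$$
\Phi(x)=\sum_j(\eta_j\log^2x-c_j)x^j
$$
vanishes to order at least $2m+1$ at $x=1$. Put $\chi(x)=\sum_j\eta_jx^j$. The function $\Phi(x)\chi(x)(x+1)/(x-1)^{2m+1}$ is holomorphic off $(-\infty,0]$ and is $O(|x|^{-2}\log^2|x|)$ at infinity. Integrating around the cut gives
$$
\int_{-\infty}^0\frac{\chi(x)^2\,(x+1)\log|x|}{(x-1)^{2m+1}}\,dx=0 .
$$
The integrand is non-negative, so $\chi=0$ and $\boldsymbol\eta=0$. Thus $d\ge m-1$. ∎

**Equal widths.** Theorem 1 fails if the widths are allowed to coincide. Take the Jacobi cluster with six nodes. Its weights are non-zero and antisymmetric, so three are positive and three are negative. Split the spikes by sign into two modalities of the same width, with the positive amplitudes $|\zeta_j|$. The noiseless curvature in the direction $(1,-1)$ equals that of a single modality with amplitudes $\zeta_j$. It is of order $\Delta^{26}$, whereas two groups of three spikes with distinct widths have curvature at least of order $\Delta^8$.

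## 6. Conclusion

For Gaussian PSFs with fixed distinct widths, fixed spike counts and comparable amplitudes, Theorem 1 determines the worst-case order in $\Delta$ of the basin radius, the curvature, the tolerated noise and the distance to a spurious minimizer of the VarPro loss. No guarantee that is uniform over the admissible supports and amplitudes can improve these exponents. The proof relies on the heat equation, so it does not cover the other $u$-Laplace kernels. The dependence of the constants on $m$, and the sharp exponents when the widths merge, are not determined here.
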